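\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\begin{document}

\title{HyperController Revisited: An Elementary Proof of Its Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Gornet, Kantaros, and Sinopoli for HyperController, an algorithm that tunes hyperparameters while a reinforcement learning neural network is trained. In their model the objective function is the state of an unknown Linear Gaussian Dynamical System, and their bound after $n$ iterations has order $n^{3/2}\sqrt{\log n}$. We show that in the same model every selection rule has regret $\bigO(n\sqrt{1+\log(1/\delta)})$ with probability at least $1-\delta$, which implies their theorem. The proof bounds regret by a sum of maxima of finitely many Gaussian variables, estimates one moment of that sum, and applies Markov's inequality once. It needs no Kalman filter, confidence sets, or concentration of measure.
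\end{abstract}

\section{Introduction}

Tuning hyperparameters during training is a sequential decision problem whose objective changes as the neural network learns. A common approach treats the objective as a Gaussian process, following Srinivas et al. \cite{srinivas}. Bogunovic et al. \cite{bogunovic} let this process drift by a scalar autoregression and showed that expected regret is then at least linear in the number of iterations. Parker-Holder et al. \cite{parker} brought that model to reinforcement learning.

Gornet, Kantaros, and Sinopoli \cite{gks} replaced the scalar autoregression with an unknown Linear Gaussian Dynamical System (LGDS) and proposed the algorithm HyperController. Their main theorem \cite[Theorem~1]{gks} bounds its regret with high probability, through an analysis of a modified Kalman filter and of the least squares estimates of its coefficients. For a known, finite-dimensional LGDS, Gornet, Mo, and Sinopoli study linear upper and lower bounds on expected regret in \cite{kode,idea}.

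The argument closest to ours is that of Mandl and Kekkonen \cite[Section~3]{mandl}. Working in the stationary model of \cite{bogunovic}, they observe that no policy can lose more in one iteration than the span of the objective, that is, its maximum minus its minimum. They control the span with the Borell--TIS inequality and prove a concentration inequality for the sum of the spans, which are dependent over time.

We start from the same observation and replace both concentration steps with one moment computation, which also covers the nonstationary model of \cite{gks}. The devices in this computation are classical. The telescoping sum is Kolmogorov's chaining \cite[Chapter~I, Theorem~2.1]{revuz}, and chaining has been applied to Gaussian process bandits in \cite{grunewalder,contal}. Obtaining a tail bound from a moment of order $\log(1/\delta)$ is also standard \cite{dirksen}.

This paper makes the following contributions.
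\begin{itemize}
    \item We prove \cite[Theorem~1]{gks} from the moments of a Gaussian variable and the inequalities of Cauchy--Schwarz, Minkowski, and Markov. No lemma of \cite{gks} is used.
    \item The proof gives a stronger statement under fewer assumptions. The bound is linear in the number of iterations, has explicit constants, and does not involve the parameters of the algorithm.
\end{itemize}

Section \ref{sec:problem} recalls the model, and Section \ref{sec:representation} reduces regret to finite maxima. Section \ref{sec:regret} states the bound and compares the proofs, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:lemma} and \ref{app:main} finish the main proof. Appendices \ref{app:finite} and \ref{app:explicit} treat two variants of the statement.

\smallskip
\noindent\textbf{Notation:} We write $[n]\triangleq\{1,\dots,n\}$. The symbol $\norm{\cdot}_2$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the $L^2$ norm of a function. For a real random variable $U$, we set $\norm{U}_{(p)}\triangleq(\E|U|^p)^{1/p}$.

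\section{Problem Formulation}\label{sec:problem}

The $h$ hyperparameters range over a compact set $\Y\subset\mathbb{R}^h$ with volume $|\Y|$. Fix a box containing $\Y$, and let $D$ be the length of its diagonal. The objective at iteration $t$ is a function $f_t:\Y\to\mathbb{R}$, also written $\psi(\cdot\,;\theta(t))$ in \cite{gks}. It follows the LGDS
\begin{equation}\label{eq:dynamics}
    f_{t+1}=\Omega f_t+\omega_t,\quad
    (\Omega f)(\zeta)\triangleq\int_{\Y}\Omega(\zeta,u)f(u)\,du,
\end{equation}
where $f_0\sim\mathcal{GP}(\mathbf{0},\Psi_0)$ and $\omega_t\sim\mathcal{GP}(\mathbf{0},W)$, $t\geq0$, are independent Gaussian processes. We need two assumptions.

\begin{assumption}\label{as:lipschitz}
    The kernels $\Omega$, $W$, and $\Psi_0$ are Lipschitz in each argument, the first two with constants $L_\Omega$ and $L_W$.
\end{assumption}

\begin{assumption}\label{as:contraction}
    For some $C\in(0,1)$, every $f\in L^2(\Y)$ satisfies $\norm{\Omega f}_2\leq C\norm{f}_2$.
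\end{assumption}

These are Assumptions 4 and 5 of \cite{gks}, together with the condition on $\Psi_0$ imposed in the proof of Theorem 2 there. As in \cite{gks}, we take $f_0$ and $\omega_t$ with continuous sample paths, so that the best configuration exists. This is possible because a zero-mean Gaussian process with Lipschitz covariance on a compact subset of $\mathbb{R}^h$ has a continuous version \cite[Section~2.5]{garnett}. By linearity, each $f_t$ is then a continuous zero-mean Gaussian process.

HyperController restricts each hyperparameter to $d$ values, which gives a grid $\zeta_A\in\Y$, $A\in[d]^h$. The values $z_t[A]=f_t(\zeta_A)$ and the reward for the choice $A_t$ are modeled by
\begin{equation}\label{eq:finite}
    z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=z_t[A_t]+\eta_t,
\end{equation}
with independent noises $\xi_t\sim\mathcal{N}(\mathbf{0},Q)$ and $\eta_t\sim\mathcal{N}(0,\sigma^2)$. For each hyperparameter, the algorithm selects the value with the highest predicted reward. The prediction is a linear function of the last $s$ rewards, fitted by ridge regression with parameter $\lambda>0$.

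We use only the fact that the selected configuration $\zeta(t)$ lies in $\Y$. Its regret is
\begin{equation}\label{eq:regret}
    R_n\triangleq\sum_{t=1}^n\Big(\max_{\zeta\in\Y}f_t(\zeta)-f_t(\zeta(t))\Big).
\end{equation}

\section{A Representation for Bounding the Regret}\label{sec:representation}

Both points compared in \eqref{eq:regret} are random, so the difference of their values need not be Gaussian. We therefore express $f_t$ through its increments between fixed points.

Halving every side of the box $j$ times gives nested partitions, for $j=0,1,\dots$, into $2^{jh}$ cells of diameter at most $2^{-j}D$. In each cell that meets $\Y$, fix a point of $\Y$. For $\zeta\in\Y$, let $\pi_j(\zeta)$ be the point fixed in the level-$j$ cell containing $\zeta$. The map $\pi_0$ is constant and $\pi_j(\zeta)\to\zeta$, so continuity gives
\begin{equation}\label{eq:telescope}
    f_t(\zeta)=f_t(\pi_0)+\sum_{j\geq1}\big(f_t(\pi_j(\zeta))-f_t(\pi_{j-1}(\zeta))\big).
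\end{equation}
Applying \eqref{eq:telescope} to both points in \eqref{eq:regret} yields
\begin{align}
    0&\leq R_n\leq2\sum_{t=1}^n\sum_{j\geq1}U_{t,j},\label{eq:representation}\\
    U_{t,j}&\triangleq\max_{\zeta\in\Y}\big|f_t(\pi_j(\zeta))-f_t(\pi_{j-1}(\zeta))\big|.\nonumber
\end{align}

The level-$j$ cell of $\zeta$ determines both $\pi_j(\zeta)$ and $\pi_{j-1}(\zeta)$, and these points share a cell of level $j-1$. Hence $U_{t,j}$ is a maximum over at most $2^{jh}$ fixed pairs of points, each at distance at most $2^{1-j}D$. The dynamics enter only through the following lemma, proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:increments}
    Under Assumptions \ref{as:lipschitz} and \ref{as:contraction}, there is a constant $L$ such that for all $t\geq1$ and $\zeta,\zeta'\in\Y$,
    \begin{equation}\label{eq:increments}
        \E\big[(f_t(\zeta)-f_t(\zeta'))^2\big]\leq2L\norm{\zeta-\zeta'}_2 .
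    \end{equation}
\end{lemma}

Below, $L$ is any constant satisfying \eqref{eq:increments}. In particular, it may be the constant $L$ of \cite{gks}, a common Lipschitz constant of the covariances of the $f_t$.

\section{Regret of HyperController During Neural Network Training}\label{sec:regret}

The last assertion of the following theorem is \cite[Theorem~1]{gks}. The proof is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
    Let $f_t$ follow \eqref{eq:dynamics} under Assumptions \ref{as:lipschitz} and \ref{as:contraction}. Let $\zeta(1),\dots,\zeta(n)\in\Y$ be selected by any rule, and let $\delta\in(0,1)$. Then, with probability at least $1-\delta$,
    \begin{equation}\label{eq:main}
        R_n\leq60\,n\sqrt{LD\left(4h+\log(1/\delta)\right)} .
    \end{equation}
    In particular, with probability at least $1-13\delta$, HyperController satisfies
    \begin{multline}\label{eq:rate}
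        R_n=\bigO(n)+\bigO\Big(n\sqrt{\log(n)/d}\Big)\\
        +\bigO\Big(hd^{s+1}\sqrt{sn\log^3n}\Big)
        +\bigO\Big(hd^{s+1}n\sqrt{s\log^3n}\Big)\\
        +\bigO\Big(hd^sn\sqrt{s\log n}\Big)
        +\bigO\Big(hd^sn\sqrt{sn\log n}\Big)\\
        +\bigO\Big(kn\sqrt{\log n}\Big)+\bigO\big(k\sqrt n\big).
    \end{multline}
\end{theorem}

The symbol $k$ is not defined in \cite{gks}, and the conclusion holds for every $k\geq0$. Replacing $\delta$ by $\delta/(n(n+1))$ in \eqref{eq:main} gives a bound that holds for all $n$ simultaneously and still lies within the fifth term of \eqref{eq:rate}. The order $n$ in \eqref{eq:main} cannot be lowered, as the example in Appendix \ref{app:explicit} shows.

Like the proof in \cite{gks}, Theorem \ref{thm:main} uses the model \eqref{eq:dynamics}, because \eqref{eq:finite} says nothing about configurations off the grid. If only \eqref{eq:finite} is assumed and regret is measured against the best grid point, the telescoping sum is not needed. Appendix \ref{app:finite} proves the following.

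\begin{theorem}\label{thm:finite}
    Let $z_t$ follow \eqref{eq:finite}, where $\Gamma$ has spectral radius less than $1$ and $z_0\sim\mathcal{N}(\mathbf{0},\Sigma_0)$ is independent of the noise. Then $v^2\triangleq\sup_{t,A}\E\left[z_t[A]^2\right]$ is finite. For any selection rule and any $\delta\in(0,1)$, with probability at least $1-\delta$,
    \begin{equation}\label{eq:finite_bound}
        \sum_{t=1}^n\Big(\max_Az_t[A]-z_t[A_t]\Big)\leq6vn\sqrt{2+\log(d^h/\delta)} .
    \end{equation}
\end{theorem}

This bound also lies within the fifth term of \eqref{eq:rate}. Its constant $v$ depends on the system, as do the constants of \cite{gks}.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{gks} passes through a Riccati comparison for the modified Kalman filter, two bias lemmas, a self-normalized martingale inequality, and the elliptical potential lemma. These tools control the algorithm's predictions, which do not appear in the upper bound \eqref{eq:representation}. We can therefore omit all of them, along with the assumptions of controllability and of a dominating Riccati solution.

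The span argument of \cite{mandl} also ignores the algorithm, but it relies on Gaussian concentration and on the decay of dependence over time. In its model it gives a sharper deviation term, of order $\sqrt{n\log(1/\delta)}$, and it leaves the expected span as an unevaluated constant. In our proof, one geometric series bounds both the size of the span and its tail. Minkowski's inequality then sums over time regardless of dependence, so neither stationarity nor a mixing estimate is needed.

\section{Conclusion}\label{sec:conclusion}

We derived the regret theorem of \cite{gks} from a linear bound that holds for every selection rule. The rate \eqref{eq:rate} is thus a consequence of the stability and regularity of the model, and it does not distinguish HyperController from other methods. This does not affect the experiments reported in \cite{gks}. To explain them, future work could identify systems on which HyperController has smaller average regret than random search.

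\appendix

\subsection{Proof for Lemma \ref{lem:increments}}\label{app:lemma}

\begin{proof}
    Let $w\triangleq\int_{\Y}W(\zeta,\zeta)\,d\zeta$. Since $\omega_t$ has zero mean and is independent of $f_t$, Assumption \ref{as:contraction} gives $\E\norm{f_{t+1}}_2^2\leq C^2\,\E\norm{f_t}_2^2+w$. By induction,
    \begin{equation*}
        \E\norm{f_t}_2^2\leq M\triangleq\max\Big\{\E\norm{f_0}_2^2,\ \frac{w}{1-C^2}\Big\}<\infty .
    \end{equation*}

    Let $r\triangleq\norm{\zeta-\zeta'}_2\leq D$. Assumption \ref{as:lipschitz} and the Cauchy--Schwarz inequality give
    \begin{equation*}
        \E\big[((\Omega f_t)(\zeta)-(\Omega f_t)(\zeta'))^2\big]\leq L_\Omega^2r^2|\Y|M .
    \end{equation*}
    The independent increment $\omega_t(\zeta)-\omega_t(\zeta')$ has variance
    \begin{equation*}
        W(\zeta,\zeta)-2W(\zeta,\zeta')+W(\zeta',\zeta')\leq2L_Wr .
    \end{equation*}
    Adding the two bounds proves \eqref{eq:increments} for $f_{t+1}$, $t\geq0$, with $L=L_W+\frac12L_\Omega^2D|\Y|M$.
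\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
    Let $g_1,\dots,g_N$ be zero-mean Gaussian variables, possibly dependent, with variances at most $v^2$. For even $p\geq2$ we have $\E g_i^p\leq1\cdot3\cdots(p-1)\,v^p\leq(v\sqrt p)^p$. Since $\max_ig_i^p\leq\sum_ig_i^p$,
    \begin{equation}\label{eq:maximum}
        \Big\Vert\max_{i\in[N]}|g_i|\Big\Vert_{(p)}\leq N^{1/p}\,v\sqrt p .
    \end{equation}
    Take $p$ to be the largest even integer not exceeding $4h+\log(1/\delta)$. Then $p\geq4h$ and $p\geq\log(1/\delta)$.

    \textbf{Bounding} $U_{t,j}$: By Section \ref{sec:representation} and \eqref{eq:increments}, inequality \eqref{eq:maximum} applies with $N\leq2^{jh}$ and $v^2=4LD\,2^{-j}$. Hence
    \begin{equation*}
        \norm{U_{t,j}}_{(p)}\leq2\sqrt{LDp}\;2^{jh/p-j/2}\leq2\sqrt{LDp}\;2^{-j/4}.
    \end{equation*}

    \textbf{Bounding} $R_n$: Minkowski's inequality applied to \eqref{eq:representation} gives
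    \begin{equation*}
        \norm{R_n}_{(p)}\leq4n\sqrt{LDp}\,\sum_{j\geq1}2^{-j/4}\leq22\,n\sqrt{LDp}.
    \end{equation*}
    Since $22e<60$, Markov's inequality for $R_n^p$ yields
    \begin{equation*}
        P\big(R_n>60\,n\sqrt{LDp}\big)\leq e^{-p}\leq\delta,
    \end{equation*}
    which proves \eqref{eq:main}.

    The bound \eqref{eq:main} is $\bigO(n)$, so \eqref{eq:rate} follows. This remains true when the dependence on $h$, $d$, and $s$ is tracked. If $\ell$ is the longest side of the box, then $D\leq\ell\sqrt h$, and the right side of \eqref{eq:main} is at most $60\sqrt{L\ell(4+\log(1/\delta))}\,h^{3/4}n$. For $n\geq2$, this is within the fifth term of \eqref{eq:rate}, with a constant depending only on $L$, $\ell$, and $\delta$. All three are also suppressed in the rate of \cite{gks}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
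    The covariance of $z_t$ is $\Gamma^t\Sigma_0(\Gamma^t)^\top+\sum_{j=0}^{t-1}\Gamma^jQ(\Gamma^j)^\top$. It is bounded in $t$ because $\norm{\Gamma^j}_2$ decays geometrically, so $v<\infty$.

    The left side $S$ of \eqref{eq:finite_bound} satisfies $0\leq S\leq2\sum_t\max_A|z_t[A]|$. Let $p$ be the largest even integer not exceeding $2+\log(d^h/\delta)$. By \eqref{eq:maximum} and Minkowski's inequality, $\norm{S}_{(p)}\leq2nd^{h/p}v\sqrt p$. Since $2e<6$, Markov's inequality gives $P(S>6vn\sqrt p)\leq d^he^{-p}\leq\delta$.
\end{proof}

A nonzero initial mean would add to the bound at most $2\sum_{t\geq1}\norm{\Gamma^t\E z_0}_2$, which is finite and independent of $n$.

\subsection{Details about the Explicit Form of the Bound}\label{app:explicit}

This subsection is not needed for Theorem \ref{thm:main}. In \cite{gks}, the rate \eqref{eq:rate} is read off an intermediate bound \cite[Theorem~5]{gks}. We show that \eqref{eq:main} recovers that bound for all $n$ beyond a threshold when $\sigma>0$, and that a threshold is necessary. With an omitted plus sign restored, the bound is
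\begin{multline}\label{eq:explicit}
    n\tilde\Delta+n\sqrt{4L\Delta\log(n/\delta)}\\
    +hd^{s+1}\overline B_\sigma\max\{1,B_\Xi/\sqrt\lambda\}\sqrt{2sn\Lambda}\\
    +hd^sn\overline B_\sigma B_\Xi/\sqrt\lambda
    +2nB_z\sqrt{2\log(n/\delta)}\\
    +4nB_GB_\Xi+B_\varepsilon\sqrt{2n\log(1/\delta)},
\end{multline}
where $\Lambda\triangleq\log(1+nB_\Xi/(s\lambda))$ and
\begin{align*}
    B_\Xi^2&\triangleq2\,\E\big[X_{t-s}^2+\dots+X_{t-1}^2\big]\log(n/\delta),\\
    \overline B_\sigma&\triangleq B_\varepsilon\sqrt{2\log(1/\delta)+s\Lambda}+B_z\sqrt{2sn\log(n/\delta)}\\
    &\qquad+2B_GB_\Xi\sqrt{sn}+\lambda B_G/\sqrt s .
\end{align*}
Here $\Delta$ is the grid spacing, and $\tilde\Delta\geq0$ bounds the gap between the global and coordinatewise maxima on the grid. The constants $B_z,B_G\geq0$ bound the root mean square of the modified Kalman filter's prediction and the norms of its coefficient vectors. The constant $B_\varepsilon\geq\sigma^2$ bounds the variance of its residual.

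\textbf{Recovering the bound:} The measurement noise gives $B_\Xi^2\geq2\sigma^2\log(n/\delta)$. For $n\geq e^4$, the fourth term of \eqref{eq:explicit} is therefore at least
\begin{equation*}
    n\overline B_\sigma\,\sigma\sqrt{2/\lambda}\,\sqrt{4h+\log(1/\delta)} .
\end{equation*}
Moreover, $\overline B_\sigma\geq\sigma^2\sqrt\Lambda\to\infty$ as $n\to\infty$, uniformly in $\delta$. This term alone thus exceeds the right side of \eqref{eq:main} for all $n\geq n_0$, where $n_0$ depends on the system and the algorithm's parameters but not on $\delta$.

\textbf{Necessity of a threshold:} Take $h=s=1$, $\Y=[0,1]$, $\sigma=1$, $\Omega=0$, and $W(\zeta,\zeta')=\Psi_0(\zeta,\zeta')=e^{-|\zeta-\zeta'|}$. The functions $f_t$ are then independent and identically distributed, and
\begin{equation*}
    \mu\triangleq\E\max_\zeta f_t(\zeta)\geq\E\max\{f_t(0),f_t(1)\}>0 .
\end{equation*}
The moment bound of Appendix \ref{app:main} shows that $\mu$ is finite. For any rule based on past rewards, the values $f_t(\zeta(t))$ are independent standard Gaussian variables. By the law of large numbers, $R_n/n\to\mu$ in probability, uniformly over such rules. In particular, the order $n$ in \eqref{eq:main} is optimal.

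In this example $\Gamma=0$, so the filter's prediction and coefficients vanish. Since also $h=1$, the values $B_z=B_G=\tilde\Delta=0$, $L=1$, and $B_\varepsilon=2$ are admissible, and $B_\Xi^2=4\log(n/\delta)$. Fix $\delta<1/13$ and set $d=n+1$, so that $\Delta=1/n$. As $\lambda\to\infty$, the expression \eqref{eq:explicit} tends to
\begin{equation*}
    \sqrt{4n\log(n/\delta)}+\sqrt{8n\log(1/\delta)}=o(n).
\end{equation*}
Choosing $n$ large and then $\lambda$ large makes $R_n$ exceed \eqref{eq:explicit} with probability arbitrarily close to one. Hence \eqref{eq:explicit} cannot bound regret for all $n$, $d$, and $\lambda$, although the rate \eqref{eq:rate} holds by Theorem \ref{thm:main}.

\end{document}
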